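# EXISTENCE, THEN UNIQUENESS: A SHORT PROOF OF DAG RECOVERY FROM CHAIN-OF-THOUGHT QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) gave an algorithm that learns a bounded-fan-in Boolean DAG, with unknown wiring, gates and order, from statistical queries to its chain-of-thought (CoT) trace. We give a simpler proof of their main theorem, with the same algorithm, hypotheses, tolerance and query bound. The algorithm applies two tests to each candidate parent set. We observe that the first test shows that an exact gate exists, and the second shows that only the learned gate can be exact. This removes the need for a formula for the optimal prediction error and for a margin analysis of the learned truth tables. The proof covers the whole stated range of tolerances, whereas the original argument uses a smaller range. As a by-product, a variant of the algorithm works at every tolerance below the minimum of the separation and coverage parameters, and this threshold cannot be improved in general.

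## 1 INTRODUCTION

Intermediate reasoning steps help language models on multi-step tasks (Nye et al., 2021; Wei et al., 2022). One explanation is that a visible trace splits a hard learning problem into easy local ones. Theorem 1 of Anonymous (2026) makes this precise in the statistical query (SQ) model. Under a separation condition with parameter $\beta$ and a coverage condition with parameter $\gamma$, it states that a DAG of fan-in $s$ can be recovered, up to functional equivalence, at any tolerance

$$\tau<\min(\beta/2^{s+1},\ \gamma/4).$$

We ask how little is needed to prove this.

**Margins versus Occurrences.** The original proof first finds a closed formula for the best prediction error of a candidate parent set. It uses the formula to characterize the sets that pass the first test. It then bounds the true probability of each truth-table row from below, converts that bound into a margin, and shows that the oracle's error cannot reverse the margin's sign. An induction with union bounds assembles the gates.

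We instead read the first test statistic as the estimated correlation of the learned gate with its target. Passing that test means that the learned gate has error below $\beta$, so by separation *some* gate is exact. Passing the second test means that every entry of the learned gate occurs in a real trace, so *no other* gate can be exact. Hence the learned gate is exact. No quantitative lower bound on the probability of its entries is needed.

**Contributions.**

- We prove the recovery theorem in full from one linear estimate and the existence-and-uniqueness argument above. The complete proof is Appendix A, and it uses no outside result.
- We reach the stated tolerance. The original proof uses $\tau\le\beta/2^{s+2}$ in its equation (14) and $\tau\le\gamma/16$ in its Appendices B.2 and B.3. The first loss is only bookkeeping, but part of the second comes from the margin argument itself (Section 3.2).
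- Separately, we show that the same reasoning gives recovery for all $\tau<\min(\beta,\gamma)$ with a modified test, and we give matching examples (Section 5).

## 2 Related Work

The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know of. The model, algorithm, conditions and statement in Section 4 are theirs. We also keep their argument that the greedy construction cannot stall, and their query count. What we replace is the analysis of the tests and gates.

**Learning from Intermediate Decompositions.** Rivest and Sloan (1988) learn circuits with a teacher who presents one gate per lesson. Wies et al. (2023) and Kim and Suzuki (2025) prove benefits of intermediate supervision for neural networks, and Joshi et al. (2025) and Altabaa et al. (2025) develop general learning theories for CoT. Daniely (2026) learns an unknown hierarchy of labels with residual networks, including the case where each label depends on boundedly many simpler ones. That guarantee is small error from samples, while the theorem here gives zero error against an adversarial SQ oracle.

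**Boolean Network Inference.** Searching through small parent sets for a consistent gate is the method of Akutsu et al. (1999). Lähdesmäki et al. (2003) also treat best-fitting gates for noisy data.

**Statistical-Query Learning.** The SQ model is due to Kearns (1998), and the devices we use are standard. A response above the tolerance certifies that an event can occur, as in the SQ algorithm for conjunctions. Writing an $\ell_1$ norm as a maximum over signs is familiar from Scheffé's identity (Devroye and Lugosi, 2001). Our lower bound is an SQ form of the two-point method (Le Cam, 1973).

## 3 Preliminaries

### 3.1 The Statistical Query Model

**Definition 1 (SQ Oracle).** *Let $V$ be a random variable with finitely many values. Given a function $\phi$ with values in $[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ responds with an arbitrary number within $\tau$ of $\mathbb E[\phi(V)]$.*

With CoT, $V$ is the full trace of the computation, including all intermediate values.

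### 3.2 Motivating Example: One Row of a Truth Table

Suppose that, in one row of a truth table, the correct output has probability $p$ and the wrong output has probability $0$. A learner queries both probabilities, checks that the responses sum to more than $\gamma/2$, and picks the output with the larger response.

> **Question.** *For which tolerances must this choice be correct?*

The margin argument infers $p>\gamma/2-2\tau$ from the check, and then needs $p>2\tau$ to preserve the order of the responses. Even with the best constants, this requires $\tau\le\gamma/8$.

But there is no need to estimate $p$. If $\tau<\gamma/4$, the larger response exceeds $\tau$, so it cannot belong to an event of probability $0$.

## 4 Learning a DAG from Its Trace

The target $G$ is a DAG with $d\ge1$ input nodes $\mathcal I$, $k$ intermediate nodes $\mathcal H$, and $m$ output nodes $\mathcal O$. Each non-input node $u$ applies a $\{-1,1\}$-valued gate to a set $\mathrm{par}_G(u)\subseteq\mathcal I\cup\mathcal H$ of at most $s$ parents. The learner is told the three node sets and $s$.

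Write $V_u(x)$ for the value of node $u$ on input $x\in\{-1,1\}^d$, and put $V_S=(V_v)_{v\in S}$. Probabilities refer to an input drawn from a distribution $D$.

A *candidate pair* $(u,S)$ consists of a non-input node $u$ and a set $S\subseteq(\mathcal I\cup\mathcal H)\setminus\{u\}$ with $|S|\le s$. A *table* for this pair is a map $g:\{-1,1\}^S\to\{-1,1\}$, and its *rows* are the points $a\in\{-1,1\}^S$. Put

$$\mathrm{err}(g):=\Pr(V_u\ne g(V_S)),\qquad e(u,S):=\min_g\mathrm{err}(g).$$

We call $g$ *exact* if $\mathrm{err}(g)=0$.

### 4.1 The Algorithm

This is the algorithm of Anonymous (2026, Section 4.1). It is given two thresholds $\beta$ and $\gamma$.

**Step 1: Test the Candidates.** For each candidate pair $(u,S)$, row $a$ and sign $b$, query $\mathbf 1\{V_S=a,\ V_u=b\}$, and call the response $\hat\mu^b(a)$. The set $S$ is *viable* for $u$ if it passes both tests:

$$\hat\Delta:=\sum_a|\hat\mu^+(a)-\hat\mu^-(a)|>1-\beta, \tag{1}$$

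$$\hat\mu^+(a)+\hat\mu^-(a)>\gamma/2\quad\text{for every row }a. \tag{2}$$

The learned table $\hat g_{u,S}$ assigns to each row the sign with the larger response, with ties going to $-1$.

**Step 2: Assemble the DAG.** Start from $R=\mathcal I$. While some intermediate node lies outside $R$, pick any $u\in\mathcal H\setminus R$ together with a viable set $S_u\subseteq R$, and add $u$ to $R$. Afterwards, pick any viable set $S_u\subseteq R$ for each output node $u$. In the learned DAG $\hat G$, node $u$ has parents $S_u$ and gate $\hat g_{u,S_u}$.

**Inference.** On input $x$, set $\hat V_v(x)=x_v$ for $v\in\mathcal I$. Evaluate the remaining nodes in the order in which they were picked:

$$\hat V_u(x):=\hat g_{u,S_u}(\hat V_{S_u}(x)). \tag{3}$$

### 4.2 Correctness of the Algorithm

The thresholds $\beta\in(0,1/2]$ and $\gamma>0$ are assumed to satisfy two conditions.

**Condition 1 (Separation).** *Every candidate pair has $e(u,S)=0$ or $e(u,S)\ge\beta$.*

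**Condition 2 (Coverage).** *Every non-input node $u$ has $\Pr(V_{\mathrm{par}_G(u)}=a)\ge\gamma$ for all $a\in\{-1,1\}^{\mathrm{par}_G(u)}$.*

**Theorem 1 (Anonymous, 2026).** *Assume Conditions 1 and 2, and let $0<\tau<\min(\beta/2^{s+1},\gamma/4)$. For all valid responses of $\mathrm{STAT}(\tau)$ and all choices in Step 2, the algorithm returns a DAG with $\Pr(\hat V_u\ne V_u)=0$ at every non-input node $u$. Its number of queries satisfies*

$$Q\le(k+m)(s+1)2^{s+1}(d+k)^s. \tag{4}$$

*If $D$ has full support, then $\hat V_u(x)=V_u(x)$ for all $u$ and all $x$.*

For constant $s$ and inverse-polynomial $\beta$ and $\gamma$, the displayed bounds give polynomially many queries at inverse-polynomial tolerance. The proof is in Appendix A.

## 5 Some Consequences

Nothing in this section is needed for Theorem 1. The proofs are in Appendices B and C.

### 5.1 A Larger Tolerance

Our proof uses the tests only to certify that the learned table has small error and that its entries occur. Both facts can be queried directly. Call an event $E$ *detected* if the response to the query $2\cdot\mathbf 1_E-1$ exceeds $\tau-1$.

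**Step 1′.** For each candidate pair, query all the events $\{V_S=a,\ V_u=b\}$ in this way. Reject $S$ unless every row $a$ has exactly one detected sign, and let $\hat g_{u,S}(a)$ be that sign. Then query $\{V_u\ne\hat g_{u,S}(V_S)\}$, and declare $S$ viable if this event is not detected.

**Proposition 1.** *Assume Conditions 1 and 2 and $s\ge1$. With Step 1′ in place of Step 1, all conclusions of Theorem 1 hold for $0<\tau<\min(\beta,\gamma)$.*

The factor $2^{s+1}$ has left the tolerance, and the learner uses $\tau$ in place of $\beta$ and $\gamma$.

### 5.2 Matching Examples

**Proposition 2.** *Let $\beta,\gamma\in(0,1/4]$, $\tau\ge\min(\beta,\gamma)$ and $(d,k,m,s)=(2,0,1,2)$. No learner returns an almost surely correct DAG with probability greater than $1/2$ for every instance satisfying Conditions 1 and 2 and every valid oracle. This holds even if the learner knows $D$ and has no query limit.*

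## 6 Concluding Remarks

Each test in the recovery algorithm has one job. Test (1), with separation, shows that an exact gate exists. Test (2) identifies that gate. The coverage condition is used only to ensure that the true parents are accepted.

**Limitations and Future Directions.** The uniqueness step needs wrong entries to have probability exactly zero, so it does not apply as written to noisy traces. Proposition 2 concerns worst-case tolerance only, and we make no claim that the query bound (4) is optimal.

## A Proof of Theorem 1

### A.1 One Estimate

Fix a candidate pair $(u,S)$ and write $\hat g=\hat g_{u,S}$. For any table $g$, let

$$C(g):=\sum_a g(a)\,\big(\hat\mu^+(a)-\hat\mu^-(a)\big).$$

Comparing term by term gives $C(g)\le\hat\Delta=C(\hat g)$. With true probabilities in place of the responses, $C(g)$ would equal $\mathbb E[g(V_S)V_u]=1-2\,\mathrm{err}(g)$. The sum involves at most $2^{s+1}$ responses, so for every $g$,

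$$\big|C(g)-(1-2\,\mathrm{err}(g))\big|\le2^{s+1}\tau<\beta. \tag{5}$$

### A.2 True Parents Are Viable

Let $S=\mathrm{par}_G(u)$. Applying (5) to the true gate $g$ gives $\hat\Delta\ge C(g)>1-\beta$. By Condition 2, the two responses in each row sum to at least $\gamma-2\tau>\gamma/2$.

### A.3 Viable Sets Give Exact Gates

Let $S$ be viable for $u$.

*Existence.* By (1) and (5), $1-\beta<C(\hat g)<1-2\,\mathrm{err}(\hat g)+\beta$. Thus $\mathrm{err}(\hat g)<\beta$, and by Condition 1 some table $g$ is exact.

*Uniqueness.* By (2), the larger response in each row $a$ exceeds $\gamma/4>\tau$. So the event $\{V_S=a,\ V_u=\hat g(a)\}$ has positive probability. Since $g$ is exact, this forces $g(a)=\hat g(a)$. Hence $\hat g=g$ is exact.

### A.4 Assembly and Query Count

Step 2 cannot stall. In a topological order of $G$, the first node of $\mathcal H\setminus R$ has its true parent set inside $R$, and that set is viable by A.2. Once $\mathcal H\subseteq R$, the same holds for every output node. Each node is picked after its learned parents, so $\hat G$ is acyclic.

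Fix $x$ with $D(x)>0$. By A.3, $V_u(x)=\hat g_{u,S_u}(V_{S_u}(x))$ for every non-input node $u$. Thus $V(x)$ and $\hat V(x)$ obey the same recursion (3) from the same input, so they are equal. This gives the almost-sure conclusion, and the pointwise one under full support.

Finally, there are $k+m$ non-input nodes and $s+1$ set sizes. Each size allows at most $(d+k)^s$ sets, and each set costs at most $2^{s+1}$ queries. The product is (4). □

## B Proof of Proposition 1 (A Larger Tolerance)

The query for an event $E$ has mean $2\Pr(E)-1$. So an event of probability $0$ is never detected, and an event of probability greater than $\tau$ is always detected.

For the true parent set, each correct entry has probability at least $\gamma>\tau$ and each wrong entry has probability $0$. Step 1′ therefore finds the true gate, whose error event has probability $0$. So the true parent set is viable.

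For any viable set, the error event is undetected, so $\mathrm{err}(\hat g)\le\tau<\beta$. By Condition 1, some table $g$ is exact. Every entry of $\hat g$ was detected and so has positive probability, which forces $g=\hat g$.

The assembly argument of A.4 uses only these two facts. A set of size $r$ now costs at most $2^{r+1}+1$ queries. For $s\ge1$,

$$\sum_{r=0}^s(2^{r+1}+1)=2^{s+2}+s-1\le(s+1)2^{s+1},$$

so (4) still holds. □

## C Proof of Proposition 2 (Matching Examples)

It suffices to find one distribution $D$ and two targets that satisfy both conditions and whose outputs differ with probability $t\in(0,\tau]$. The two expectations of any query then differ by at most $2t$, so their midpoint is a valid response for both targets. With these responses, the learner's output has the same distribution in both cases. No output is almost surely correct for both targets, so one of the two success probabilities is at most $1/2$.

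Since $\tau\ge\min(\beta,\gamma)$, one of the following cases applies. We write bits as $0$ and $1$.

*Case $\tau\ge\gamma$.* Give the input $11$ probability $\gamma$ and each other input probability $(1-\gamma)/3\ge1/4$. Take the targets $y=x_1\vee x_2$ and $y=x_1\oplus x_2$, which differ with probability $\gamma$. Every input has probability at least $\gamma$, so Condition 2 holds. For either target, a table that ignores $x_2$ errs on $00$ or $01$, and a table that ignores $x_1$ errs on $00$ or $10$. Hence $e(y,S)\ge1/4\ge\beta$ for every proper subset $S$ of the inputs, and Condition 1 holds.

*Case $\tau\ge\beta$.* Let $x_1$ be uniform, and obtain $x_2$ by flipping $x_1$ independently with probability $\beta$. Take the one-parent targets $y=x_1$ and $y=x_2$, which differ with probability $\beta$. Each parent is uniform, so Condition 2 holds. The error $e(y,S)$ is $0$ if $S$ contains the parent, $\beta$ if $S$ consists of the other input, and $1/2$ if $S$ is empty. So Condition 1 holds. □
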